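# Multi-View Majority Vote Learning Beyond the 1/m Rate: Minimax Bounds for Co-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In the co-training model, each of $V$ views of an example determines its label. If the views are conditionally independent, $m$ labeled examples can yield a risk far below the single-view limit $1/m$. We determine how far below. For every tuple of VC classes, we characterize the minimax risk up to a factor depending only on $V$ and the logarithms of the VC dimensions. For halfspaces in $\mathbb R^d$ with balanced labels, it is of order $(d/m)^{\lceil V/2\rceil}$. We then allow dependence between views, controlled by view-specific Rényi orders, and obtain the exact exponent of $m$. Bounded Rényi divergence of large enough order preserves a polynomial gain, while bounded mutual information does not. The rates are attained by a two-level weighted vote that minimizes its own risk bound. For independent views and fixed class probabilities, the optimal exponent is unchanged when only $2V-1$ of the examples are labeled.

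## 1 Introduction

Many prediction problems offer several descriptions of one object, each sufficient to classify it. Blum and Mitchell (1998) formalized this situation in the co-training model, in which the views are independent given the label. Most subsequent work asks how many labels can be replaced by unlabeled examples (Dasgupta et al., 2001; Abney, 2002; Balcan et al., 2004; Balcan and Blum, 2010). Redundant views have a second benefit: they seldom fail together. A vote across views may therefore reach risk $\varepsilon$ from far fewer than $1/\varepsilon$ examples in total.

Darnstädt, Simon and Szörényi (2011, 2014) established this effect, and theirs is the closest earlier work. For two independent views, they gave sample bounds of order $\varepsilon^{-1/2}$ up to logarithms, in terms of disagreement coefficients or singleton sizes, with almost matching lower bounds. They also considered one-sided errors and infinite singleton sizes, and commented on more views and weaker assumptions. (We recall these details from memory, and no proof below uses them.) However, singleton sizes are infinite already for intervals and halfplanes. To our knowledge, the general problem has remained open: *what is the optimal risk for arbitrary classes and any number of views, and how much of the gain survives dependence between views?*

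Our approach comes from multi-view PAC-Bayesian learning. Goyal et al. (2017) arranged voters in two levels, within views and across views. Hennequin et al. (2024), building on Bégin et al. (2016), gave each view its own Rényi order, changed measure by nested Hölder inequalities, and chose the vote by minimizing the resulting bound. Their divergences compare a posterior with a prior. We use the same scheme to compare *the joint law of the views with the product of its marginals*. The order $\alpha_v$ then has an operational meaning: view $v$ should vote with weight $1-1/\alpha_v$. Our contributions are as follows.

**General Multi-view Minimax Bounds.** We introduce the *cores* of a class, which record its trade-off between false positives and false negatives. They characterize the minimax risk for independent views, and for dependent views whenever the resulting bound is below $1/m$. VC dimensions and one-sided star numbers alone cannot do so.

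**Exact Rates.** We obtain the exponent of $m$ for all VC classes and all Rényi orders, with no logarithmic gap in $m$. For independent views, it also gives the optimal number of unlabeled examples up to a logarithm. We claim no novelty for the exponents of two independent views.

**A Bound-Minimizing Algorithm.** Each view uses $O(\log 2d_v)$ voters, where $d_v$ is its VC dimension. A weighted vote combines the views. It needs neither the class probabilities nor the size of the divergence.

## 2 Multi-view Minimax Learning

There are $V\ge2$ views, indexed by $[V]=\{1,\dots,V\}$. View $v$ has a domain $\mathcal X_v$ and a class $\mathcal H_v\subseteq\{0,1\}^{\mathcal X_v}$ of VC dimension $1\le d_v<\infty$. A distribution $\mathcal D$ of examples $(x^1,\dots,x^V,y)$ is *realizable* if there are $h_v\in\mathcal H_v$ with $h_v(x^v)=y$ almost surely for every $v$. We write $p_y$ for the probability of label $y$, $\mathcal D_y$ for the law of $x$ given $y$, and $P_y^v$ for its marginals. We make the usual measurability assumptions.

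Fix orders $\alpha_v\in(1,\infty]$ and put $w_v=1-1/\alpha_v$. Let $\varphi_y$ be the density of $\mathcal D_y$ with respect to $\bigotimes_vP_y^v$. Its nested norm $\|\varphi_y\|_{\boldsymbol\alpha}$ is obtained by taking the $L_{\alpha_V}(P^V_y)$ norm in $x^V$, then the $L_{\alpha_{V-1}}(P_y^{V-1})$ norm in $x^{V-1}$, and so on (Benedek and Panzone, 1961). A realizable distribution is *admissible* if the densities exist and

$$\|\varphi_y\|_{\boldsymbol\alpha}\le K\qquad\text{whenever }p_y>0.\tag{1}$$

We consider two cases.

- In the **independent case**, $K=1$ and all $\alpha_v=\infty$. Then (1) is exactly conditional independence.
- In the **dependent case**, $K>1$ and the orders are arbitrary.

Recall the Rényi divergence $D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\mathbb E_P[(dQ/dP)^\alpha]$. For a common order $\alpha$, condition (1) reads $D_\alpha(\mathcal D_y\|\bigotimes_vP^v_y)\le\frac{\alpha}{\alpha-1}\ln K$. For view-specific orders, suppose the law of $x^v$ given $y,x^1,\dots,x^{v-1}$ always has $D_{\alpha_v}$-divergence at most $c_v$ from $P_y^v$. Then (1) holds with $\ln K=\sum_vw_vc_v$.

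A learner receives $m$ independent examples and may be randomized and improper. Its *risk* is the probability that its output misclassifies a new example. Let $R_m$ be the minimax expected risk over admissible distributions. Let $R_m(p)$ be the same quantity with $p=(p_0,p_1)$ fixed, where $p_0,p_1>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide factors depending **only on $V$ and $K$**. The symbols $O,\Omega,\Theta$ may also hide the classes, the orders and $p$.

### 2.1 General Multi-view Minimax Bounds

The next definition is a label-sensitive version of the pseudo-cubes of Daniely and Shalev-Shwartz (2014).

**Definition 2.1 (Core).** A *core* of $\mathcal H$, with positive integer degrees $(a_0,a_1)$ and sizes $(n_0,n_1)$, consists of a finite set $Z$, two *anchors* $o_0,o_1\notin Z$, and nonempty families $F_0,F_1\subseteq\{0,1\}^Z$. For each $y$ and each $f\in F_y$, we require that:

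1. $f$ extends to some $h\in\mathcal H$ with $h(o_0)=0$ and $h(o_1)=1$;
2. $f$ takes the value $y$ at most $n_y$ times;
3. $f$ has at least $a_y$ *pivots*, which are points $z$ with $f(z)=y$ such that flipping $f$ at $z$ gives a member of $F_{1-y}$.

Define

$$\Psi_m(p)=\sup\ \min_{y\in\{0,1\}}\ p_y\prod_{v=1}^V\left(\frac{a_y^v}{\max\{n_y^v,\,mp_y\}}\right)^{w_v},\qquad L=\prod_{v=1}^V2\log_2(4d_v).\tag{2}$$

The supremum is over all choices of one core for each $\mathcal H_v$. It is zero if some class has no core.

**Theorem 2.2 (General Multi-view Minimax Bound).** If $m\min_yp_y\ge1$, then

$$R_m(p)\ \lesssim\ L\,\Psi_m(p)+\sum_yp_ye^{-mp_y/2},$$

and Algorithm 1 satisfies this bound. Conversely, for all $m$ and $p$,

$$R_m(p)\ \gtrsim\ \begin{cases}\Psi_m(p)&\text{in the independent case,}\\ \min\{\Psi_m(p),1/m\}&\text{in the dependent case.}\end{cases}$$

The proofs are in Appendices C and D. The exponential term accounts for samples that nearly miss one label. If every class has a core and $m\min_yp_y\ge1$, then $\Psi_m(p)\ge m^{-V}$, because any core can be cut down to a single pivot. The exponential term can therefore be dropped once $m\min_yp_y\ge2V\ln m$. The lower bounds also hold with probability at least $1/7$, so they apply to PAC learning.

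### 2.2 Multi-view Rates with Fixed Class Probabilities

Let $I_y$ be the set of views $v$ for which $a_y$ is bounded over the cores of $\mathcal H_v$. Write $w(B)=\sum_{v\in B}w_v$, and set

$$\kappa=\min\Big\{\max\{w(B_0),w(B_1)\}\ :\ B_0\cup B_1=[V],\ B_0\supseteq I_0,\ B_1\supseteq I_1\Big\}.\tag{3}$$

**Corollary 2.3 (Exact Multi-view Exponent).** Fix $p$. If every class has a core, then in both cases

$$R_m(p)=\Theta\big(m^{-\max\{1,\kappa\}}\big).$$

Otherwise $R_m(p)$ is exponentially small in $m$. For independent views, $\kappa$ equals

$$\kappa_\infty=\max\Big\{|I_0|,\ |I_1|,\ \Big\lceil\tfrac{V+|I_0\cap I_1|}{2}\Big\rceil\Big\}.$$

With a common order $\alpha$, we have $\kappa=(1-1/\alpha)\kappa_\infty$. For example, two dependent views with threshold classes beat $1/m$ exactly when $\alpha>2$.

For $\alpha\le V/(V-1)$, no tuple of classes with cores beats $1/m$, however close $K>1$ is to one. Since the Kullback-Leibler divergence is at most $D_\alpha$, the same is true under any fixed positive bound on the conditional mutual information (total correlation) of the views.

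**Corollary 2.4 (Multi-view Halfspaces).** Consider independent views with $p=(\frac12,\frac12)$. If all $d_v\le d$, then $R_m(p)\lesssim(d/m)^{\lceil V/2\rceil}$. If every class consists of the affine halfspaces of $\mathbb R^d$ and $m\ge d\ge4$, then

$$R_m(p)\asymp(d/m)^{\lceil V/2\rceil}.$$

Both corollaries are proved in Appendix E.

### 2.3 Multi-view Rates with Arbitrary Class Probabilities

When $p$ is unrestricted, one label may be too rare to appear in the sample. Let $s_y^v$ be the supremum of the integers $s$ for which there are points $o,z_1,\dots,z_s$ and $h_0,\dots,h_s\in\mathcal H_v$ satisfying

$$h_i(o)=y\ \text{ for all }i,\qquad h_i(z_j)\ne y\iff i=j.$$

We set $s_y^v=0$ if no $s\ge1$ qualifies. This is a one-sided form of the star number of Hanneke and Yang (2015), and a minor variant of the singleton size of Darnstädt et al. Put

$$\Lambda_m=\max_y\prod_v\min\{1,s_y^v/m\}^{w_v},\qquad\Gamma_m=\sup_p\Psi_m(p)+\min\{\Lambda_m,1/m\}.$$

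**Theorem 2.5 (Minimax Risk of Co-Training).** Let $m\ge2V$. In both cases,

$$\min\{\Lambda_m,1/m\}\ \lesssim\ R_m\ \lesssim\ \Lambda_m.$$

In the independent case, for every tuple of classes,

$$\Gamma_m\ \lesssim\ R_m\ \lesssim\ L\,\Gamma_m.$$

See Appendix F for the proof. If the views are independent and all $s^v_y$ are finite, the first statement gives $R_m\asymp m^{-V}\max_y\prod_vs_y^v$ for large $m$. For $V=2$, this is the singleton-size bound of Darnstädt et al. without logarithmic factors. The second statement needs no finiteness of $s_y^v$.

## 3 Multi-view Bounds with Unlabeled Data

Balcan and Blum (2010) showed that very few labels and about $1/\varepsilon$ unlabeled examples suffice for two independent views. Combining their agreement argument with our algorithm gives the optimal power of $\varepsilon$.

**Theorem 3.1 (Semi-Supervised Multi-view Rate).** Consider independent views, fixed $p$, and classes that all have cores. With $2V-1$ labeled examples and $u$ unlabeled examples, the minimax expected risk is

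$$\Omega\big(u^{-\kappa_\infty}\big)\qquad\text{and}\qquad O\big((\ln u/u)^{\kappa_\infty}\big).$$

Thus $\varepsilon^{-1/\kappa_\infty}$ unlabeled examples are necessary and, up to a logarithm, sufficient. The proof is in Appendix G.

## 4 Bound-Minimizing Algorithm

**Voting within a view.** A single prediction hides which kind of mistake a view could be making. We therefore use a chain of voters, running from one with no false negatives to one with no false positives. The view reports the first position in the chain at which the prediction changes.

**Lemma 4.1 (Graded Voter).** Let $\mathcal H$ have VC dimension $d\ge1$, and let $t_0,t_1\ge2$ be integers. There is a list of at most $2\log_2(4d)$ pairs $(a_0(l),a_1(l))$, each the degrees of a core with sizes $(t_0,t_1)$, and a randomized rule with the following properties.

The rule receives $t_y-1$ points with label $y$, for each $y$, and a test point. It returns either a label or a *grade* $l$. Suppose that all points are independent, that those with label $y$ have law $P_y$, and that some $h\in\mathcal H$ equals $y$ almost surely under each $P_y$. Then:

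1. a returned label is almost surely correct;
2. a test point drawn from $P_y$ receives grade $l$ with probability at most $4a_y(l)/t_y$.

**Voting across views.** For each vector of grades, the Rényi change of measure bounds its probability under either label. The algorithm weights these two bounds by the class counts and predicts the label with the larger one. Only the smaller one then contributes to the risk bound.

**Algorithm 1 (Multi-view Graded Vote).**

1. Let $N_y$ be the number of examples with label $y$. If $\min_yN_y<V$, always predict a most frequent label.
2. Otherwise set $t_y=\lfloor N_y/V\rfloor+1$. Using only the labels, form $V$ disjoint blocks, each with $t_y-1$ examples of label $y$ for both $y$.
3. Train the rule of Lemma 4.1 for $\mathcal H_v$ on view $v$ of block $v$, with independent randomness for each $v$.
4. On a test example, if some view returns a label, predict that label.
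5. Otherwise let $l_1,\dots,l_V$ be the grades, and predict $1$ exactly when

$$\ln\frac{t_1}{t_0}+\sum_{v=1}^V\Big(1-\frac1{\alpha_v}\Big)\ln\frac{a_1^v(l_v)/t_1}{a_0^v(l_v)/t_0}>0.\tag{4}$$

## 5 Examples

The table lists the exponent of $1/m$ for independent views. Halfspaces are in a fixed dimension $d\ge4$.

| Classes | Fixed $p$ | Arbitrary $p$ |
|---|---|---|
| Thresholds in every view | $V$ | $V$ |
| Intervals in every view | $V$ | $1$ |
| Halfspaces in every view | $\lceil V/2\rceil$ | $1$ |
| Thresholds in $r\ge1$ views, halfspaces in the rest | $\lceil(V+r)/2\rceil$ | $r$ |

Indeed, thresholds have $a_y=s_y=1$. Intervals have $a_1\le2$ and $s_0=\infty$. Halfspaces have both degrees unbounded (Appendix E).

**Cores are needed.** Let $d\ge2$, and consider indicators of sets $A\cup\{*\}$ on $\mathbb N\cup\{*\}$. Let $\mathcal H$ allow every $A\subset\mathbb N$ with $|A|\le d$. Let $\mathcal H'$ allow singletons and subsets of $[d]$. Both classes have VC dimension $d$, $s_0=\infty$ and $s_1=d$. Pair each with its own label-reversed copy, using two independent views, balanced labels and $m\ge d$.

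The subsets of sizes $d-1$ and $d$ of an $(m+d-1)$-set form a core of $\mathcal H$ with degrees and sizes $(m,d)$. Hence the first pair has $\Psi_m\gtrsim d/m$.

In a core of $\mathcal H'$ with $a_1\ge2$, every member of $F_1$ comes from a subset of $[d]$, so all pivots lie in $[d]$. Thus every core has $a_1=1$ or $a_0,a_1\le d$. Hence the second pair has $\Psi_m\lesssim1/m+d^2/m^2$. At $m=d^2$, the two minimax risks differ by a factor $\gtrsim d/\log^2d$.

## 6 Conclusion

We have characterized the minimax risk of co-training for all tuples of VC classes with independent views, and its exact exponent under Rényi dependence. The orders that measure the dependence also give the weights of a rate-optimal vote.

Some gaps remain. The general bounds differ by the factor $L$, and Theorem 3.1 has a logarithmic gap. For dependent views, our lower bounds are capped at $1/m$, so they do not resolve risks between $1/m$ and $\min_vd_v/m$. Algorithm 1 is not computationally efficient in general, and we have treated only binary, noise-free labels.

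# Supplementary Materials

## A Notation Reference

| Symbol | Description |
|---|---|
| $p_y,\ P_y^v$ | Probability of label $y$; law of view $v$ given $y$ |
| $\alpha_v,\ w_v,\ K$ | Rényi order; weight $1-1/\alpha_v$; bound in (1) |
| $a_y,\ n_y$ | Degrees and sizes of a core |
| $N_y,\ t_y$ | Count of label $y$; $\lfloor N_y/V\rfloor+1$ |
| $\mathrm{TV}$ | Total variation distance, which is subadditive over products |

## B Mathematical Tools

**Theorem B.1 (Haussler et al., 1994).** A family $F$ of labelings of a finite set, with VC dimension at most $d$, contains at most $d|F|$ unordered pairs that differ at exactly one point. Every class of VC dimension $d$ has a learner with expected risk at most $d/(m+1)$ on realizable distributions.

Every member of $F_0\cup F_1$ in a core has at least $\min\{a_0,a_1\}$ neighbors in that family. Therefore

$$\min\{a_0,a_1\}\le2d.\tag{5}$$

**Theorem B.2 (Vapnik and Chervonenkis, 1971; Blumer et al., 1989).** Consider a family of sets of VC dimension at most $d$, with $d\ge1$, and $m\ge2$ i.i.d. points. Put $\gamma=C(d\ln m+\ln(1/\delta))/m$, where $C$ is an absolute constant. With probability at least $1-\delta$, all empirical frequencies are within $\sqrt\gamma$ of their probabilities, and every set missed by the sample has probability at most $\gamma$.

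**Proposition B.3 (Binomial Moments).** Let $N\sim\mathrm{Bin}(m,q)$ with $q>0$, and let $k\ge1$ be an integer. Then

$$\mathbb E(N+1)^{-k}\le k!\,(mq)^{-k},\qquad\Pr\{N<V\}\le2^Ve^{-mq/2}.$$

If $mq\ge1$, then also $\mathbb E(N+1)^k\le C_k(mq)^k$.

*Proof.* We have $(N+1)^{-k}\le k!/\prod_{i=1}^k(N+i)$. Shifting the index of the binomial sum gives $\mathbb E\prod_{i=1}^k(N+i)^{-1}\le q^{-k}\prod_{i=1}^k(m+i)^{-1}$. The second claim follows from Markov's inequality and $\mathbb E2^{-N}=(1-q/2)^m$. The third holds because the $j$-th factorial moment of $N$ is at most $(mq)^j$. ∎

## C Proof of the General Multi-view Upper Bound

**Lemma C.1 (Rényi Change of Measure across Views).** If $\mathcal D$ is admissible and $p_y>0$, then for all $A_v\subseteq\mathcal X_v$,

$$\mathcal D_y(A_1\times\dots\times A_V)\le K\prod_vP_y^v(A_v)^{w_v}.$$

*Proof.* The left side is the integral of $\varphi_y\prod_v\mathbf 1_{A_v}$ against $\bigotimes_vP^v_y$. Apply Hölder's inequality in $x^V$, then in $x^{V-1}$, and so on, with exponents $\alpha_v$ and $1/w_v$. Step $v$ extracts the factor $P_y^v(A_v)^{w_v}$. What remains is $\|\varphi_y\|_{\boldsymbol\alpha}$. ∎

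If the sets $A_v$ are random and independent, Jensen's inequality gives

$$\mathbb E\,\mathcal D_y(A_1\times\dots\times A_V)\le K\prod_v\big(\mathbb E\,P_y^v(A_v)\big)^{w_v}.\tag{6}$$

### C.1 Proof of Lemma 4.1

We adapt the one-inclusion method of Haussler et al. (1994). Let $n=t_0+t_1-1$. For a tuple $z=(z_1,\dots,z_n)$, possibly with repetitions, define a bipartite graph $G(z)$. Side $y$ consists of the patterns $(h(z_1),\dots,h(z_n))$, $h\in\mathcal H$, with exactly $t_y$ entries equal to $y$. Two patterns are adjacent if they differ in one coordinate, called the *direction* of the edge. A side-$y$ pattern has value $y$ in the direction of each of its edges.

**Step 1: subgraphs give cores.** Suppose that $G(z)$ has a nonempty subgraph in which every side-$y$ vertex has degree at least $b_y\ge1$. We claim that $\mathcal H$ has a core with degrees $(\lceil b_0/2\rceil,\lceil b_1/2\rceil)$ and sizes $(t_0,t_1)$.

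Choose an edge of the subgraph. Since $t_0,t_1\ge2$, there are coordinates $i_0,i_1$ at which both endpoints equal $0$ and $1$, respectively. Keep only the vertices with these two values, and then delete isolated vertices. The chosen edge survives. A surviving side-$y$ vertex has lost at most its edge in direction $i_y$. Its degree is therefore at least $\max\{1,b_y-1\}\ge\lceil b_y/2\rceil$.

Set $o_y=z_{i_y}$ and $Z=\{z_1,\dots,z_n\}\setminus\{o_0,o_1\}$. Let $F_y$ consist of the surviving side-$y$ patterns, viewed as labelings of $Z$. The point in the direction of an edge occurs only once in $z$. Distinct edges at a vertex thus give distinct pivots in $Z$, which proves the claim.

**Step 2: the list.** Let $J$ be the set of pairs $(2^i,2^j)$, with integers $i,j\ge0$, that are degrees of a core with sizes $(t_0,t_1)$. It is finite because $a_y\le t_y$. If $J$ is empty, Step 1 shows that no $G(z)$ has an edge, and the rule below always returns a label.

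Otherwise, list the coordinatewise maximal elements of $J$ as $(a_0(l),a_1(l))$, $l=1,\dots,M$, with $a_0$ strictly decreasing and $a_1$ strictly increasing. By (5), each has a coordinate at most $2d$. Hence $M\le2(1+\log_22d)=2\log_2(4d)$.

**Step 3: the voters.** For $l=0,\dots,M$, define

$$b_0=\begin{cases}4a_0(l+1)&l<M\\1&l=M,\end{cases}\qquad b_1=\begin{cases}4a_1(l)&l>0\\1&l=0.\end{cases}$$

No listed pair dominates $(\lceil b_0/2\rceil,\lceil b_1/2\rceil)$. Those with index above $l$ fail in the first coordinate, and the others fail in the second. So this pair of powers of two is not in $J$. By Step 1, every nonempty subgraph of $G(z)$ has, for some $y$, a side-$y$ vertex of degree below $b_y$.

Delete such vertices one at a time, in an order determined by $z$ and $l$. Charge to each vertex the edges it has when deleted. Every edge is charged once, and a side-$y$ vertex is charged fewer than $b_y$ edges. Voter $g_l$ assigns to an edge the label of the side that is *not* charged.

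Then $g_0=1$ and $g_M=0$ on every edge. The *grade* of an edge is the least $l$ for which $g_l=0$. An edge of grade $l$ is charged to side $0$ by $g_{l-1}$ and to side $1$ by $g_l$. Consequently,

$$\text{a side-}y\text{ vertex meets fewer than }4a_y(l)\text{ edges of grade }l.\tag{7}$$

**Step 4: the rule.** At training time, draw a uniform permutation of $n$ positions. Use it to arrange the training points and the test point into $z$. The known labels have two possible completions. If only one is realized by $\mathcal H$, return its test label, which is then correct. If both are realized, they form an edge of $G(z)$, and we return its grade. If neither is, return any label; this has probability zero under the assumptions.

Suppose the test point has law $P_y$. The $t_y$ points with label $y$ are i.i.d. Given $z$ and its true pattern, the test position is therefore uniform over the $t_y$ positions labeled $y$. By (7), grade $l$ has probability at most $4a_y(l)/t_y$. ∎

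### C.2 Proof of the Upper Bound in Theorem 2.2

For positive reals $t=(t_0,t_1)$, let

$$\psi(t)=\sup\ \min_y\ t_y\prod_v\big(a_y^v/\max\{n_y^v,t_y\}\big)^{w_v},$$

with the same supremum as in (2). Thus $\psi(mp)=m\Psi_m(p)$. Since $w_v\le1$,

$$\psi(t')\le r^{V+1}\psi(t)\quad\text{if }1/r\le t'_y/t_y\le r\text{ for both }y.\tag{8}$$

If Algorithm 1 stops at line 1 and predicts $1-y$, then $N_y<V$ and its risk is $p_y$. By Proposition B.3, line 1 contributes at most

$$2^V\sum_yp_ye^{-mp_y/2}\tag{9}$$

to the expected risk.

Now condition on a label sequence with $\min_yN_y\ge V$. The $V$ trained rules are independent, because their blocks are disjoint. For a grade vector $\mathbf l$, put

$$\beta_y(\mathbf l)=t_y\prod_v\big(a_y^v(l_v)/t_y\big)^{w_v}.$$

Apply (6) to the sets on which view $v$ returns $l_v$. By Lemma 4.1, a test example with label $y$ receives the grades $\mathbf l$ with probability at most $K4^V\beta_y(\mathbf l)/t_y$.

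Line 4 almost surely makes no mistake. The vote (4) chooses a label maximizing $\beta_y(\mathbf l)$. It can therefore misclassify label $y$ only if

$$\beta_y(\mathbf l)=\min\{\beta_0(\mathbf l),\beta_1(\mathbf l)\}\le\psi(t).$$

The inequality holds because each grade corresponds to a core with sizes $t$. There are at most $L$ grade vectors, so the conditional expected risk is at most

$$K4^VL\,\psi(t)\sum_y\frac{p_y}{t_y}.\tag{10}$$

Let $r=\max_y\max\{t_y/(mp_y),\,mp_y/t_y\}$. By (8), expression (10) is at most $2K4^VL\,r^{V+2}\Psi_m(p)$. We have $(N_y+1)/V\le t_y\le N_y+1$ and $mp_y\ge1$, so Proposition B.3 gives $\mathbb E\,r^{V+2}\lesssim1$. Averaging over the labels and adding (9) completes the proof. ∎

We also record a bound that holds for all class probabilities. If $\min_yN_y\ge V$, then $N_y/V\le t_y\le N_y$. By (8), $\psi(t)\lesssim\psi(N_0,N_1)\le m\sup_p\Psi_m(p)$. Moreover, $\mathbb E[p_y/t_y]\le V/m$, and (9) is $\lesssim1/m$. Thus (10) gives

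$$R_m\lesssim L\sup_p\Psi_m(p)+1/m.\tag{11}$$

## D Proof of the General Multi-view Lower Bound

The first lemma shows that Lemma C.1 can be nearly attained. The second is a form of Le Cam's two-point method.

**Lemma D.1 (Placing Mass on a Product Set).** There is $\eta=\eta(V,K)\in(0,1]$ with the following property. Let $P_v$ be finitely supported distributions, let $P_v(A_v)>0$, and put $U_v=P_v(\cdot\mid A_v)$. Suppose $0\le\epsilon\le\eta\prod_vP_v(A_v)^{w_v}$.

Then some distribution $Q\ge\epsilon\bigotimes_vU_v$, supported within the support of $\bigotimes_vP_v$, satisfies (1) relative to its own marginals. In the independent case, $Q=\bigotimes_vP_v$. In the dependent case, $\mathrm{TV}(Q,\bigotimes_vP_v)\le\epsilon$.

*Proof.* In the independent case take $\eta=1$. Otherwise choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)^V\le K$, and set

$$Q=(1-\epsilon)\bigotimes_vP_v+\epsilon\bigotimes_vU_v.$$

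Its marginals are $P'_v=(1-\epsilon)P_v+\epsilon U_v$. We have $dP_v/dP'_v\le(1-\epsilon)^{-1}$ and $dU_v/dP'_v=\mathbf 1_{A_v}/P'_v(A_v)$. The latter function has $L_{\alpha_v}(P_v')$ norm $P'_v(A_v)^{-w_v}$. By the triangle inequality, the density of $Q$ has nested norm at most

$$(1-\epsilon)^{-V}\Big(1+\epsilon\prod_vP_v(A_v)^{-w_v}\Big)\le K.\qquad∎$$

**Lemma D.2 (Two-Point Bound).** Let $(\mathcal D^0,\mathcal D^1,z)$ be a random triple with finitely many values, consisting of two distributions of examples and an instance. Suppose that:

1. always $\mathrm{TV}(\mathcal D^0,\mathcal D^1)\le1/(2m)$;
2. for each $b$, the measure $\mathcal D^b$ dominates $\mu$ times the conditional law of $(z,b)$ given $\mathcal D^b$.

Then every learner has, on one of these distributions, risk at least $\mu/8$ with probability at least $1/7$.

*Proof.* Train the learner on $m$ examples from $\mathcal D^b$. Let $\xi_b$ be the probability that it does not predict $b$ at $z$, conditional on $\mathcal D^b$ and the trained classifier. Given $\mathcal D^b$, the classifier is independent of $z$. By condition 2, its risk is at least $\mu\xi_b$.

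Given the triple, the two sample laws are within total variation $1/2$. Hence $\mathbb E\xi_0+\mathbb E\xi_1\ge1/2$, and $\mathbb E\xi_b\ge1/4$ for some $b$. Since $\xi_b\le1$, it follows that $\Pr\{\xi_b\ge1/8\}\ge1/7$. The same inequality holds conditionally on some value of $\mathcal D^b$. ∎

**Proof of the lower bounds in Theorem 2.2.** Fix one core per view, and let $\theta$ be the corresponding minimum in (2). Set

$$T_y^v=8V\max\{n_y^v,mp_y\},\qquad\mu=\eta(8V)^{-V}\theta.$$

In the dependent case, replace $\mu$ by $\min\{\mu,1/(8m)\}$.

Every $f\in F_0^v\cup F_1^v$ takes the value $y$ at most $n_y^v$ times. For $f\in F^v_{1-y}$, this follows by flipping a pivot. Let $P^v_{f,y}$ put mass $1/T_y^v$ on each point of $f^{-1}(y)$, and the remaining mass on the anchor $o_y^v$.

Independently in each view, draw uniformly an ordered pair $(f^0_v,f^1_v)\in F_0^v\times F_1^v$ that differs at exactly one point $z_v$, with $f_v^b(z_v)=b$. Given $f_v^b$, the point $z_v$ is uniform on its set $A_v^b$ of pivots. Put $z=(z_1,\dots,z_V)$.

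Define $\mathcal D^b$ from $(f_v^b)_v$ as follows.

- Its class probabilities are $p$.
- Given label $1-b$, the instance has law $\bigotimes_vP^v_{f_v^b,1-b}$.
- Given label $b$, it has the law $Q$ of Lemma D.1, applied to $P^v_{f_v^b,b}$, the sets $A_v^b$, and $\epsilon=\mu/p_b$.

The lemma applies because $P^v_{f_v^b,b}(A_v^b)\ge a_b^v/T_b^v$. By Definition 2.1, $\mathcal D^b$ is realizable, and hence it is admissible. Condition 2 of Lemma D.2 holds because $p_bQ\ge\mu\bigotimes_vU_v$, and $\bigotimes_vU_v$ is the law of $z$ given $(f_v^b)_v$.

The laws $P^v_{f^0_v,y}$ and $P^v_{f^1_v,y}$ differ by moving mass $1/T_y^v$ between $z_v$ and an anchor. In the independent case this gives

$$\mathrm{TV}(\mathcal D^0,\mathcal D^1)\le\sum_yp_y\sum_v\frac1{T_y^v}\le\frac1{4m}.$$

The dependent case adds at most $2\mu\le1/(4m)$. Lemma D.2 now yields $R_m(p)\ge\mu/56$. Take the supremum over cores. ∎

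## E Proofs of the Rates with Fixed Class Probabilities

### E.1 Proof of Corollary 2.3

If some class has no core, then $\Psi_m(p)=0$ and Theorem 2.2 gives the exponential bound. Otherwise, we show that $\Psi_m(p)=\Theta(m^{-\kappa})$.

Choose $C\ge2\max_vd_v$ that also bounds $a_y^v$ for all $y$ and all $v\in I_y$. Given any cores, let $B_y=\{v:a_y^v\le C\}$. By (5), the pair $(B_0,B_1)$ is feasible in (3). Every ratio in (2) is at most one, and it is at most $C/(mp_y)$ for $v\in B_y$. The term for label $y$ is thus $O(m^{-w(B_y)})$. Hence $\Psi_m(p)=O(m^{-\kappa})$.

Conversely, let $(B_0,B_1)$ attain (3). Suppose a core has a member $f\in F_y$ with at least $k$ pivots. Restrict the domain to $k$ of them, and keep only $f$ and its $k$ flips. This gives a core with $a_y=n_y=k$ and $a_{1-y}=n_{1-y}=1$.

For $v\in B_0\cap B_1$, use this construction with $k=1$. For $v\notin B_y$, we have $v\notin I_y$, so we can use it for label $y$ with $k=m$. For either label $y$, the ratio in (2) is then at least $1/m$ on $B_y$ and equals one outside $B_y$. Hence $\Psi_m(p)\ge m^{-\kappa}\min_yp_y$.

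Theorem 2.2 and the single-view bound $R_m(p)\le d_1/(m+1)$ now give the rate.

Finally, let all $w_v=1$. Every feasible pair has $|B_y|\ge|I_y|$ and $|B_0|+|B_1|\ge V+|I_0\cap I_1|$, so $\kappa\ge\kappa_\infty$. Equality is attained by starting from $(I_0,I_1)$ and adding each remaining view to a currently smallest set. ∎

### E.2 Proof of Corollary 2.4

Give each view its own $\lfloor m/V\rfloor$ examples and apply the learner of Theorem B.1. Given either test label, the $V$ mistakes are independent events, each of probability at most $2Vd/m$. The unweighted majority errs only if at least $\lceil V/2\rceil$ views err. Its expected risk is thus at most $2^V(2Vd/m)^{\lceil V/2\rceil}$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1\le2d$, so this proves both upper bounds.

For the lower bound, let $k=\lfloor d/2\rfloor-1\ge d/5$. Choose a set $Z$ of $m+k-1$ points, and two anchors, on the curve $(\tau,\tau^2,\dots,\tau^d)$. Any nonempty set of at most $k+1$ points on this curve is cut out by a halfspace, namely the one given by $\prod_i(\tau-\tau_i)^2\le0$.

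Let $F_1$ consist of the indicators of the $k$-subsets of $Z$, and $F_0$ of the $(k-1)$-subsets. Adding $o_1$ to each subset shows that these form a core with degrees and sizes $(m,k)$. Its ratios in (2) are $1$ for label $0$, and at least $k/m$ for label $1$. Reversing the labels gives another core of halfspaces.

Use the first core in $\lceil V/2\rceil$ views and the second in the others. Then $\Psi_m(p)\ge\frac12(k/m)^{\lceil V/2\rceil}$, and Theorem 2.2 applies. ∎

## F Proof of Theorem 2.5

**The bound $R_m\lesssim\Lambda_m$.** Condition on the labels, and let $y$ be a most frequent one. Give each view its own $k=\lfloor N_y/V\rfloor\ge1$ examples with label $y$. Predict $y$ if, in some view, all hypotheses consistent with that view's examples predict $y$. Otherwise predict $1-y$. This rule almost surely makes no mistake on label $1-y$.

Among $k+1$ points with label $y$ in view $v$, call a point *exposed* if some hypothesis labels it $1-y$ and labels the other $k$ points $y$. Suppose there are $r$ exposed points. If $r\ge2$, using one of them as $o$ shows that $s_y^v\ge r-1$. If $r=1$, using any other point as $o$ shows that $s_y^v\ge1$. Thus $r\le2s_y^v$.

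By exchangeability, view $v$ fails to certify a test point with label $y$ with probability at most $\min\{1,2s_y^v/(k+1)\}$. Since $k+1\ge m/(2V)$, inequality (6) bounds the expected risk by $K(4V)^V\Lambda_m$.

**The bound $R_m\gtrsim\min\{\Lambda_m,1/m\}$.** Assume $\Lambda_m>0$ and, by symmetry, that $y=0$ attains its maximum. In view $v$, take a configuration from the definition of $s_0^v$, with a point $o_v$ and a set $A_v$ of $\min\{s_0^v,m\}$ points $z_j$. Let $P_v$ put mass $1/(8Vm)$ on each point of $A_v$, and the rest on $o_v$. Put

$$\mu=\min\Big\{\eta\prod_vP_v(A_v)^{w_v},\ \frac1{8m}\Big\}\ \gtrsim\ \min\{\Lambda_m,1/m\}.$$

Under $\mathcal D^0$, the label is always $0$ and the instance has the law $Q$ of Lemma D.1 with $\epsilon=\mu$.

Draw $z$ uniformly from $\prod_vA_v$. Under $\mathcal D^1$, the example is $(z,1)$ with probability $\mu$. Otherwise its label is $0$ and its views are independent, with view $v$ drawn from $P_v$ after the mass of $z_v$ is moved to $o_v$.

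Both distributions are admissible, and $\mathrm{TV}(\mathcal D^0,\mathcal D^1)\le2\mu+1/(8m)\le1/(2m)$. Condition 2 of Lemma D.2 holds by construction. Hence $R_m\ge\mu/56$.

**The independent case.** We have $R_m\ge R_m(p)\gtrsim\Psi_m(p)$ for every $p$. Together with the preceding bound, this gives $R_m\gtrsim\Gamma_m$. If $\Lambda_m\le1/m$, then $R_m\lesssim\Lambda_m\le\Gamma_m$. Otherwise $\Gamma_m=\sup_p\Psi_m(p)+1/m$, and (11) gives $R_m\lesssim L\Gamma_m$. ∎

## G Proof of Theorem 3.1

A learner given $u+2V-1$ labeled examples can discard labels. The lower bound therefore follows from Corollary 2.3. For the upper bound, let $u$ be large.

**A first classifier.** This step follows the agreement argument of Balcan and Blum (2010). Consider the pairs $(h_1,h_2)\in\mathcal H_1\times\mathcal H_2$ that agree on the first half of the unlabeled sample. Choose one for which $h_1$ splits that half most evenly. The target pair is a candidate.

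The sets $\{x:h_1(x^1)\ne h_2(x^2)\}$ have a polynomial growth function, and hence finite VC dimension. By Theorem B.2, except with probability $O(u^{-V})$,

$$\Pr\{h_1\ne h_2\}\le\gamma:=C\frac{\ln u}{u},\qquad\min_b\Pr\{h_1=b\}\ge\tfrac12\min_yp_y.$$

Put $q_y=\Pr\{h_1=1\mid y\}$. By conditional independence, $\Pr\{h_1\ne h_2\mid y\}$ is a convex combination of $q_y$ and $1-q_y$. Thus $\sum_yp_y\min\{q_y,1-q_y\}\le\gamma$. In other words, $h_1$ differs with probability at most $\gamma$ from some function of the label.

The balance condition excludes constant functions for large $u$. So one of $h_1$ and $1-h_1$ has risk at most $\gamma$. Let $\hat h$ be the one with fewer mistakes on the $2V-1$ labeled examples. The wrong one is chosen with probability at most $\binom{2V-1}{V}\gamma^V$.

**A majority of graded votes.** Condition on $\hat h$ having risk at most $\gamma$. From the second half of the unlabeled sample, form $T=\lceil32V\ln u\rceil$ disjoint blocks of a common size $m=\Theta(u/\ln u)$, with $m\le1/(16\gamma)$. Label them with $\hat h$, run Algorithm 1 on each, and output the majority of the $T$ classifiers.

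On a correctly labeled sample of size $m$, Algorithm 1 has expected risk at most some $\rho=O(m^{-\kappa_\infty})$, by Theorem 2.2 and Appendix E.1. Call a block *good* if $\hat h$ labels it correctly and the run on its true labels has risk at most $16\rho$. Each requirement fails with probability at most $1/16$. The blocks are therefore independently good with probability at least $7/8$.

By Hoeffding's inequality, at least $3T/4$ blocks are good, except with probability $e^{-T/32}\le u^{-V}$. In that event, a mistake of the majority requires mistakes by at least $T/4$ good classifiers. Markov's inequality bounds its risk by $64\rho$.

The total expected risk is $O(\rho+\gamma^V+u^{-V})$. Since $\kappa_\infty\le V$, this is $O((\ln u/u)^{\kappa_\infty})$. ∎
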